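# Exact Testability of Instrumental Variables in Linear Non-Gaussian Acyclic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when observational data from a linear non-Gaussian acyclic causal model can refute the validity of conditional instruments for $X\to Y$. Xie et al. (2022) proposed an independence condition as a necessary condition for validity. We show that it can reject valid instruments, and we replace it with an exact condition. For every finite or infinite bound on the number of hidden variables, we characterize the distributions that are limits of models with valid instruments. The characterization consists of one independence relation and one count of mixing directions. When it fails, a test with finite-sample level has exponentially small type II error. When it holds, no test has power above its level. The result allows any number of instruments and covariates and any hidden structure, and it does not assume faithfulness. For generic coefficients, we also give a complete graphical classification.

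**Keywords:** instrumental variable; testability; non-Gaussianity; hidden variables; causal graph

## 1. Introduction

An instrumental variable (IV) identifies the effect of a treatment $X$ on an outcome $Y$ in a linear model despite hidden confounding [1]. Validity is an assumption about a graph that is not observed, so it is important to know how far data can check it.

For discrete treatments, Pearl's instrumental inequality [2] led to sharp testable implications [3,4]. For continuous treatments, validity cannot be tested without further assumptions [5].

Xie et al. [6] assumed a linear non-Gaussian acyclic model. Their main theorem states that if $Z$ is valid given covariates $\mathbf W$, then a certain residual is independent of $(Z,\mathbf W)$. They called this the IV-GIN condition and noted that it misses a direct edge $Z\to Y$. Guo et al. [7] extended the approach to additive nonlinear models. Delbianco [8] showed that a direct edge can be detected if there is exactly one hidden confounder. Each of these results supplies a particular constraint. They do not determine which other constraints exist, or which invalid instruments escape every test.

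In this paper, we answer both questions. Our contributions are as follows:

1. For every bound on the number of hidden variables, we give a necessary and sufficient condition for validity to be refutable (Theorem 2). This also corrects [6, Theorem 2], which can fail when a covariate is confounded with the outcome.
2. For generic coefficients, we divide all graphs into three classes. Validity is refutable under every bound, only under a bound with no slack, or under no bound that fits the data (Theorem 3).
3. We give a test with finite-sample level that is consistent whenever any test has power (Theorem 4).
4. For an unbounded number of hidden variables, we extend the characterization to Gaussian noise terms and to additional measured variables (Theorem 5).

## 2. Related Work

### 2.1. Instrumental Variable Models

Kuroki and Cai [9] tested several instruments jointly through tetrad constraints. Silva and Shimizu [10] added independence tests on regression residuals. They showed that the errors of their procedure for pairs of instruments come from "downstream conditional choke points", which are the precursor of the bottlenecks in Section 4.3. Guo et al. [11] recently gave a cross-independence condition for sets of at least two instruments.

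For a single instrument, the closest works are [6–8]; Burauel [12] takes a different approach based on independent mechanisms. The conditions in [7,11] are sufficient for validity under additional non-degeneracy assumptions, which exclude, for example, a single instrument with a linear direct effect. Delbianco [8] observed that, under exclusion, the treatment's own noise is absent from the IV residual. He turned this into a cumulant test for one confounder and outlined an extension to $k$ confounders. The same observation underlies one of our required directions below. Analyses of regression residuals in terms of noise also appear in [13,14].

The main new element here is the converse: we identify all testable constraints and prove that there are no others.

### 2.2. Causal Graphical Models

The mixing directions of independent non-Gaussian sources are identifiable [15,16]. This fact has been used to identify effects under confounding [17–19] and to characterize equivalent graphs [20]. Independent noise conditions have graphical descriptions through vertex cuts and related separations [21,22].

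Testing depends on the closure of a hypothesis, which exact equivalence does not describe. The roles of the total variation and weak topologies in testing are well known [23,24], and Genin [25] used the weak topology to study causal direction in confounded non-Gaussian models. We adopt this viewpoint and compute the closure of the IV hypothesis.

## 3. Preliminaries

### 3.1. Notation and Graph Terminology

Let $G$ be a directed acyclic graph on $\mathbf V$. The *family* of a node is $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$. The set $\mathrm{An}(\mathbf A)$ consists of $\mathbf A$ and its ancestors. Directed paths may have length zero.

The *moral graph* on $\mathrm{An}(\mathbf A)$ joins two nodes if both belong to $\mathrm{Fa}(v)$ for some $v\in\mathrm{An}(\mathbf A)$. For disjoint sets, $\mathbf W$ d-separates $\mathbf A$ from $\mathbf B$ if and only if it separates them in the moral graph on $\mathrm{An}(\mathbf A\cup\mathbf B\cup\mathbf W)$ [26].

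We write $\tilde v$ for the least-squares residual of $v$ on $\mathbf W$, and $\sigma_{uv\cdot\mathbf W}=\mathrm{Cov}(\tilde u,\tilde v)$. A noise term *occurs* in a linear combination of noise terms if its coefficient is nonzero.

### 3.2. Instrumental Variable Model

**Definition 1** (Instrument criteria [6,27]). *Let $G$ contain $X\to Y$, and let $G^-$ be $G$ without that edge. A node $Z$ is a valid IV given $\mathbf W$ if:*

1. *no member of $\mathbf W$ is a descendant of $Y$;*
2. *$Z$ and $Y$ are d-separated by $\mathbf W$ in $G^-$;*
3. *$Z$ and $X$ are d-connected given $\mathbf W$ in $G$.*

A nonempty set $\mathbf Z=\{Z_1,\dots,Z_r\}$ is valid if all its members are. The case of a single instrument is $r=1$.

### 3.3. Problem Setup

A *model* is a system
$$v=\sum_{u\in\mathrm{Pa}(v)}b_{vu}\,u+\varepsilon_v,\qquad v\in\mathbf V.$$
The noise terms are independent, centered and non-Gaussian, with densities and finite variances. The coefficients are arbitrary real numbers.

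Let $\mathbf M=(X,Y,\mathbf Z,\mathbf W)$ consist of $d$ distinct nodes, let $P$ be its law, and put $\mathbf T=\mathbf Z\cup\mathbf W$. Nodes outside $\mathbf M$ are *hidden*; they may have parents. Solving the system gives $\mathbf M=A\varepsilon$. In a causal order, the columns of $A$ indexed by $\mathbf M$ form a unit triangular matrix. Hence $P$ has a density and a nonsingular covariance matrix.

We assume that the observed law satisfies *relevance*: $\sigma_{ZX\cdot\mathbf W}\ne0$ for every $Z\in\mathbf Z$. Define
$$\beta=\frac{\sigma_{Z_1Y\cdot\mathbf W}}{\sigma_{Z_1X\cdot\mathbf W}},\qquad E=\tilde Y-\beta\tilde X .$$
The elements of $\mathrm{span}(X,Y,\mathbf W)$ that are uncorrelated with $(Z_1,\mathbf W)$ are exactly the multiples of $E$. For $r=1$, the IV-GIN condition of [6] is $E\perp\!\!\!\perp(Z,\mathbf W)$.

For $\ell\in\{0,1,\dots,\infty\}$, let $\mathcal H_\ell$ be the set of laws of $\mathbf M$ in models that have at most $\ell$ hidden nodes and in which $\mathbf Z$ is valid given $\mathbf W$. The value $\ell=\infty$ allows any finite number.

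**Definition 2** (Refutability). *A test has level $\alpha$ for $\mathcal H_\ell$ if its rejection probability is at most $\alpha$ under every law in $\mathcal H_\ell$. The hypothesis $\mathcal H_\ell$ is refutable at $P$ if, for some $n$ and $\alpha\in(0,1)$, a level-$\alpha$ test based on $n$ independent observations rejects with probability greater than $\alpha$ under $P$.*

## 4. Necessary and Sufficient Condition for Testability

We begin with two examples, then state the main theorem and its graphical form. All proofs are in Appendix A.

### 4.1. A Motivating Example

**Theorem 1** (Darmois–Skitovich [15]). *If two linear combinations of independent variables are independent, then every variable that occurs in both is Gaussian.*

**Example 1.** Let the $U_i$ be hidden roots, and let all noise variances be one.

(a) Consider
$$W=U_2+\varepsilon_W,\quad Z=W+\varepsilon_Z,\quad X=Z+U_1+\varepsilon_X,\quad Y=X+U_1+U_2+\varepsilon_Y .$$
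Here $Z$ is valid given $W$, and $E=U_1+\varepsilon_Y+(U_2-\varepsilon_W)/2$. Since $\varepsilon_W$ occurs in both $E$ and $W$, the IV-GIN condition fails. The same happens for all nonzero coefficients on this graph, so faithfulness does not help. Thus [6, Theorem 2] does not hold as stated. We do have $\tilde Z=\varepsilon_Z\perp\!\!\!\perp(E,W)$, with the covariate on the other side of the independence.

(b) Consider
$$W=\sum_{i=1}^4U_i+\varepsilon_W,\quad Z=U_1-U_2+\varepsilon_Z,\quad X=Z+\varepsilon_X,\quad Y=X+U_3-U_4+\varepsilon_Y .$$
Now $Z$ is invalid given $W$, although $\tilde Z=Z$ is independent of $E=U_3-U_4+\varepsilon_Y$. The covariate depends on both, so it can be placed on neither side.

These examples suggest dividing the covariates between the two sides.

### 4.2. IV-SIN Condition and the Main Theorem

Given an ordering $W_1,\dots,W_m$ of $\mathbf W$, let $R_j$ be the least-squares residual of $W_j$ on $W_1,\dots,W_{j-1}$.

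**Definition 3** (IV-SIN condition). *The law $P$ satisfies the split independent noise (IV-SIN) condition if there are an ordering of $\mathbf W$ and a partition $\{1,\dots,m\}=I\sqcup J$ such that*
$$(\tilde{\mathbf Z},R_I)\perp\!\!\!\perp(E,R_J).\tag{1}$$
*Either part may be empty. The condition holds strongly if, for some ordering and partition, $(\tilde{\mathbf Z},\tilde X,R_I)\perp\!\!\!\perp(E,R_J)$.*

IV-GIN is the case $J=\varnothing$. For $r\ge2$, condition (1) implies the tetrad constraints. The strong form implies that $\beta$ equals the least-squares coefficient of $\tilde Y$ on $\tilde X$.

Let $\mathcal D(P)$ be the set of lines spanned by the nonzero columns of $A$. It depends only on $P$ ([15,16]; see also Lemma A5). Every model for $P$ therefore has at least
$$\ell_0(P)=|\mathcal D(P)|-d$$
hidden nodes. Let $e_X,e_Y$ be the coordinate vectors of $X,Y$ in $\mathbb R^d$, and identify a nonzero vector with its line. The *required directions* are
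$$\mathcal R(P)=\begin{cases}\{e_Y\}&\text{if IV-SIN holds strongly},\\ \{e_Y,\ e_X+\beta e_Y\}&\text{otherwise}.\end{cases}$$

**Theorem 2** (Exact testability). *Let $P$ be the law of $\mathbf M$ in any model, and assume relevance. For each $\ell\in\{0,1,\dots,\infty\}$, the following are equivalent:*

*(a) $P$ satisfies IV-SIN, and $|\mathcal D(P)\cup\mathcal R(P)|\le d+\ell$.*

*(b) $P$ is a limit in total variation of laws in $\mathcal H_\ell$.*

*(c) $P$ is a weak limit of laws in $\mathcal H_\ell$.*

*(d) $\mathcal H_\ell$ is not refutable at $P$.*

*Moreover, $P\in\mathcal H_\infty$ if and only if $P$ satisfies IV-SIN and $\mathcal R(P)\subseteq\mathcal D(P)$. In that case $P\in\mathcal H_{\ell_0(P)}$.*

Put $\ell^*(P)=|\mathcal D(P)\cup\mathcal R(P)|-d$ if IV-SIN holds, and $\ell^*(P)=\infty$ otherwise. For a finite bound $\ell$, validity is refutable exactly when $\ell<\ell^*(P)$.

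Since $\ell^*-\ell_0\in\{0,1,2,\infty\}$, IV-SIN is the only testable implication as soon as the bound exceeds $\ell_0$ by two.

Imposing faithfulness of partial correlations on the null models does not change (a)–(d). The faithful coefficients are dense, and the law is continuous in the coefficients in total variation.

### 4.3. Graphical Implications

Delete $\mathbf W$ from the moral graph on $\mathrm{An}(\mathbf T)$, and let $\mathbf N$ be the union of the components that meet $\mathbf Z$. If $\mathbf W$ is empty, then $\mathbf N=\mathrm{An}(\mathbf Z)$. Call a directed path *free* if it contains no node of $\mathbf W$.

**Definition 4.** *A bottleneck is a node that lies on every free directed path from $\mathbf N$ to $\{X,Y\}$, endpoints included.*

**Theorem 3.** *Let $G$ contain $X\to Y$, and let every $Z\in\mathbf Z$ satisfy condition 3 of Definition 1. Fix the noise distributions. For Lebesgue-almost all coefficients, relevance holds and:*

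1. *If there is no bottleneck, then $\ell^*=\infty$. In fact, $E$ and $\tilde Z$ are dependent for some $Z\in\mathbf Z$.*
2. *If $X$ is a bottleneck, or some bottleneck lies outside $\mathrm{An}(\mathbf T)$, then $\ell^*=\ell_0$. In particular, $P$ is exactly the law of a model with valid instruments.*
3. *In all other cases, $\ell^*=\ell_0+1$.*

In case 3, no model with valid instruments has law $P$. Even so, allowing one spare hidden variable removes all power against $P$.

## 5. Testability of the Instrument Criteria

Condition 3 is checked through relevance, so we consider the other two conditions. Throughout this section we work in the setting of Theorem 3, and statements hold for almost all coefficients.

### 5.1. Condition 1

**Proposition 1.** *If $\mathbf T$ contains a descendant of $Y$, then $\mathcal H_\infty$ is refutable at $P$.*

Unlike [6, Proposition 1], this needs neither condition 2 nor minimality of $\mathbf W$.

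### 5.2. Condition 2

Table 1 shows that violations of condition 2 occur in all three classes. Each graph contains $X\to Y$ and $k$ hidden roots that point to $X$ and $Y$ only. The node $L$ is hidden.

**Table 1.** Four invalid instruments.

| Further edges | $\mathbf W$ | $\mathbf N$ | Bottlenecks | $\ell^*$ |
|---|---|---|---|---|
| $Z\to L\to X$, $L\to Y$ | $\varnothing$ | $\{Z\}$ | $Z,L$ | $\ell_0$ |
| $Z\to X$, $Z\to Y$ | $\varnothing$ | $\{Z\}$ | $Z$ | $\ell_0+1$ |
| $Z\leftarrow L\to X$, $L\to Y$ | $\varnothing$ | $\{Z,L\}$ | $L$ | $\ell_0+1$ |
| $Z\to X$, $Z\to L\to Y$, $L\to W$ | $\{W\}$ | $\{Z,L\}$ | none | $\infty$ |

The second row reconciles the negative example of [6] with the positive result of [8]. A direct effect is detectable with the bound $k$, and no test detects it with the bound $k+1$. The last row shows that a violation of exclusion can be detectable without any bound if a descendant of the mediator is measured.

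For canonical models [17], a tight bound makes every violation detectable.

**Proposition 2.** *Suppose that $G$ has $k$ hidden nodes, each with no parents and at least two children. Then $\mathcal H_k$ is refutable at $P$ if and only if $\mathbf Z$ is invalid given $\mathbf W$. For $\ell>k$, $\mathcal H_\ell$ is refutable at $P$ if and only if there is no bottleneck.*

## 6. A Test of Instrument Validity

A standard minimum-distance test attains the boundary in Theorem 2. Let $F_Q$ be the distribution function of $Q$, let $F_n$ be the empirical distribution function, and put
$$\rho(F)=\inf_{Q\in\mathcal H_\ell}\|F-F_Q\|_\infty,\qquad c_n=\sqrt{\frac{32}{n}\log\frac{8(n+1)^d}{\alpha}} .$$
The test rejects when $\rho(F_n)>c_n$.

**Theorem 4.** *This test has level $\alpha$ for every $n$. If condition (a) of Theorem 2 fails, then $\rho(F_P)>0$. Once $c_n<\rho(F_P)/2$, the type II error is at most $8(n+1)^d\exp\{-n\rho(F_P)^2/128\}$.*

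We do not claim that the infimum can be computed efficiently.

## 7. Discussion

*Can other measured variables help, and what if some noise terms are Gaussian?* Without a bound on the hidden variables, IV-SIN remains the exact condition.

**Theorem 5.** *Let $\mathbf M^+$ consist of $\mathbf M$ and any further measured nodes. Let $P^+$ be its law in a model where some or all noise terms may be Gaussian, and assume relevance. Let $\mathcal H^+_\infty$ be the set of laws of $\mathbf M^+$ in non-Gaussian models where $\mathbf Z$ is valid given $\mathbf W$. Then $\mathcal H^+_\infty$ is refutable at $P^+$ if and only if the law of $\mathbf M$ violates IV-SIN.*

*Which graphs satisfy IV-SIN when some noise terms are Gaussian?* Define
$$\mathbf S=\{v\in\mathrm{An}(\mathbf T):\mathrm{Fa}(v)\cap\mathbf N\neq\varnothing\}.\tag{2}$$
Let $\Gamma$ be the set of nodes of $\mathbf S$ with non-Gaussian noise. Form $G'$ by adding a new root $v'\to v$ for each $v\in\Gamma$, and let $\Gamma'$ be the set of new roots.

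Recall that $(\mathbf C_1,\mathbf C_2)$ *t-separates* $\mathbf A$ from $\mathbf B$ if, for any two directed paths with a common start that end in $\mathbf A$ and $\mathbf B$ respectively, the first meets $\mathbf C_1$ or the second meets $\mathbf C_2$ [28].

**Proposition 3.** *In the setting of Theorem 3, allow Gaussian noise terms. For almost all coefficients, IV-SIN holds if and only if some pair with $|\mathbf C_1|+|\mathbf C_2|\le|\mathbf W|+1$ t-separates $\{X,Y\}\cup\mathbf W$ from $\mathbf T\cup\Gamma'$ in $G'$.*

## 8. Conclusions and Further Work

We determined the testable content of conditional instrument validity in linear non-Gaussian acyclic models. It consists of the IV-SIN condition and, when the number of hidden variables is bounded, a count of mixing directions. For generic coefficients, the position of the bottlenecks decides which of these constraints can refute validity.

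Our formula for a finite bound treats all nodes outside $\mathbf M$ as hidden. It remains open how further measured variables change that threshold. A computationally efficient version of the test is another direction for future work.

## Appendix A. Proofs

Besides Theorem 1 and the moral graph criterion, we use the following known results.

- **(F1)** If a sum of independent variables is Gaussian, then so is each summand (Cramér). A characteristic function that equals the exponential of a polynomial near zero is Gaussian (Marcinkiewicz). Constants count as Gaussian here. See [15].
- **(F2)** A partial covariance vanishes for all coefficients and noise variances if and only if the corresponding d-separation holds. The matrix $\mathrm{Cov}(\mathbf A,\mathbf B)$ has rank at most $k$ for all such parameters if and only if a pair of total size at most $k$ t-separates $\mathbf A$ from $\mathbf B$ [28].
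- **(F3)** Let the weight of a path be the product of its coefficients. For almost all coefficients, the matrix of total directed-path weights from $\mathbf A$ to $\mathbf B$ has rank equal to the least size of a node set that meets all directed paths from $\mathbf A$ to $\mathbf B$. This combines the Lindström–Gessel–Viennot lemma with Menger's theorem; see [21,28].
- **(F4)** For a sample from $Q$ on $\mathbb R^d$, $\Pr(\|F_n-F_Q\|_\infty>t)\le8(n+1)^de^{-nt^2/32}$. This is the Vapnik–Chervonenkis inequality for lower orthants [29, Theorem 12.5].

### Appendix A.1. Models with Valid Instruments

Lemmas A1 and A2 do not assume validity. They hold for any nonempty set $\mathbf Z$ disjoint from $\mathbf W$, including one that contains $X$.

**Lemma A1.** *A node $v\notin\mathbf T$ is d-connected to $\mathbf Z$ given $\mathbf W$ if and only if there is a free directed path from $\mathbf N$ to $v$. If this holds and $v\in\mathrm{An}(\mathbf T)$, then $v\in\mathbf N$.*

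**Proof.** A free path from $\mathbf N$ connects $v$ to $\mathbf Z$ outside $\mathbf W$ in the moral graph on $\mathrm{An}(\mathbf T\cup\{v\})$.

Conversely, suppose that $v$ is so connected and $v\notin\mathbf N$. Then some family $\mathrm{Fa}(u)$, with $u\in\mathrm{An}(\mathbf T\cup\{v\})$, contains both a node of $\mathbf N$ and a node outside $\mathbf N\cup\mathbf W$. The definition of $\mathbf N$ forces $u\notin\mathrm{An}(\mathbf T)$. Hence $u$ has a parent in $\mathbf N$, $u\in\mathrm{An}(v)$, and all directed paths from $u$ are free. This gives the path and shows that $v\notin\mathrm{An}(\mathbf T)$. □

With $\mathbf S$ as in (2), we have $\mathbf S\setminus\mathbf W=\mathbf N$. Put
$$\Lambda_1=\mathrm{span}(\varepsilon_v:v\in\mathbf S),\qquad\Lambda_2=\mathrm{span}(\varepsilon_v:v\notin\mathbf S).$$
These spaces are independent. Let $h_{vu}$ be the total weight of the directed paths from $u$ to $v$ whose nodes, except possibly $v$, lie outside $\mathbf W$. In particular, $h_{vv}=1$.

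**Lemma A2.** *Order $\mathbf W$ causally, and put $I=\{j:W_j\in\mathbf S\}$ and $J=\{j:W_j\notin\mathbf S\}$.*

*(i) We have $R_j\in\Lambda_1$ for $j\in I$, $R_j\in\Lambda_2$ for $j\in J$, and $\tilde v\in\Lambda_1$ for $v\in\mathbf N$.*

*(ii) For $b\in\mathbb R$, we have $\tilde Y-b\tilde X\in\Lambda_2$ if and only if*
$$h_{Yu}=b\,h_{Xu}\quad\text{for all }u\in\mathbf N.\tag{3}$$

**Proof.** Put $\eta_v=\sum_uh_{vu}\varepsilon_u$. Repeatedly substituting the equations of parents outside $\mathbf W$ shows that $v-\eta_v$ is a combination of the proper ancestors of $v$ in $\mathbf W$. Thus $R_j$ is the residual of $\eta_{W_j}$ on $\eta_{W_1},\dots,\eta_{W_{j-1}}$, and $\tilde v$ is the residual of $\eta_v$ on all the $\eta_{W_j}$.

For a node of $\mathbf S$, every parent outside $\mathbf W$ lies in $\mathbf N\subseteq\mathbf S$. For a node of $\mathrm{An}(\mathbf T)\setminus\mathbf S$, every parent outside $\mathbf W$ lies outside $\mathbf N$, and hence outside $\mathbf S$. Tracing paths backwards gives $\eta_v\in\Lambda_1$ for $v\in\mathbf S$, and $\eta_v\in\Lambda_2$ for $v\in\mathrm{An}(\mathbf T)\setminus\mathbf S$. The two spaces are orthogonal, so the regressions act on them separately. This proves (i).

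For the same reason, the $\Lambda_1$-component of $\tilde Y-b\tilde X$ is the residual of
$$\zeta=\sum_{u\in\mathbf N}(h_{Yu}-bh_{Xu})\varepsilon_u$$
on $(\eta_{W_j})_{j\in I}$. The term $\varepsilon_{W_j}$ occurs in $\eta_{W_j}$, but in no other $\eta_{W_i}$ and not in $\zeta$. Hence this residual vanishes exactly when $\zeta=0$. □

**Lemma A3.** *Suppose that $\mathbf Z$ is valid, and put $b=b_{YX}$. With the ordering and partition of Lemma A2,*
$$(\tilde{\mathbf Z},R_I)\perp\!\!\!\perp(\tilde Y-b\tilde X,R_J).$$
*The column of $\varepsilon_Y$ in $A$ is $e_Y$. If $X\in\mathrm{An}(\mathbf T)$, then $\tilde X$ can be added to the left side. Otherwise, the column of $\varepsilon_X$ is $e_X+be_Y$.*

**Proof.** By condition 1, a directed path from $Y$ to $\mathbf Z$ would be free, which contradicts condition 2. Hence $Y\notin\mathrm{An}(\mathbf T)$. This gives the column $e_Y$ and shows that $\mathbf N$ is the same in $G$ and $G^-$.

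By Lemma A1 applied to $G^-$, every free directed path from $\mathbf N$ to $Y$ in $G$ ends with $X\to Y$. Thus (3) holds, and Lemma A2 gives the independence.

By condition 3 and Lemma A1, there is a free path from $\mathbf N$ to $X$. If $X\in\mathrm{An}(\mathbf T)$, then $X\in\mathbf N$ and $\tilde X\in\Lambda_1$. Otherwise, every directed path from $X$ to $Y$ is free and extends backwards to a free path from $\mathbf N$. It must therefore be the edge $X\to Y$, which gives the column of $\varepsilon_X$. □

### Appendix A.2. Weak Limits

Covariances need not converge under weak convergence, so the next proof does not take limits of regression coefficients.

**Lemma A4.** *Let $P_n\in\mathcal H_\infty$ converge weakly to a centered law $P$ with finite nonsingular covariance $\Sigma$ and relevance. Choose a model with valid $\mathbf Z$ for each $P_n$, and let $b_n$ be its coefficient on $X\to Y$. Then $P$ satisfies IV-SIN, and $b_n\to\beta$ along a subsequence. If $X\in\mathrm{An}(\mathbf T)$ in all these models, then IV-SIN holds strongly.*

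**Proof.** Pass to a subsequence on which the ordering and partition in Lemma A3 are constant. Regard the residuals of model $n$ as linear forms on $\mathbb R^d$. Arrange them in two lists,
$$(R_I,\tilde{\mathbf Z})\quad\text{and}\quad(R_J,\tilde Y-b_n\tilde X),$$
with the $R_j$ in increasing order. For the last assertion, append $\tilde X$ to the first list.

Apply Gram–Schmidt orthonormalization to each list, using the *fixed* inner product $\Sigma$. The two lists remain independent under $P_n$. The new forms have the following properties:

- The form replacing $R_j$ lies in $\mathrm{span}(W_1,\dots,W_j)$.
- The forms replacing $\tilde{\mathbf Z}$ lie in $\mathrm{span}(\mathbf T)$, and the form replacing $\tilde X$ lies in $\mathrm{span}(X,\mathbf T)$.
- The last form $q_n$ of the second list lies in $\mathrm{span}(Y-b_nX,\mathbf W)$.

By compactness, all these unit vectors converge along a subsequence. Weak limits of product laws are product laws, so the two limiting lists are independent under $P$. Together they are therefore $\Sigma$-orthonormal.

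By induction on $j$, the limit form with index $j$ is a nonzero multiple of the residual $R_j$ computed under $P$. By dimension, the remaining forms of the first list are a basis of $\mathrm{span}(\tilde{\mathbf Z})$, or of $\mathrm{span}(\tilde{\mathbf Z},\tilde X)$ if $\tilde X$ was appended.

Finally, $\lim q_n$ is a unit vector in $\mathrm{span}(X,Y,\mathbf W)$ orthogonal to $\mathbf T$, so it is a nonzero multiple of $E$. This proves the independence statements. Comparing the coefficients of $X$ and $Y$ gives $b_n\to\beta$. □

Merging parallel columns of $A$ gives
$$\mathbf M=\sum_{c\in\mathcal D}a_cs_c,\tag{4}$$
where $a_c$ spans the line $c$. The sources $s_c$ are independent, have densities, and are non-Gaussian by (F1). The next lemma adapts the finite-difference argument of [15] to limits.

**Lemma A5.** *Fix $k$. For each $n$, let $\xi_{n1},\dots,\xi_{nk}$ be independent, and let $a_{nj}$ be unit vectors with $a_{nj}\to a_j$. If $\sum_ja_{nj}\xi_{nj}$ converges in law to (4), then every line in $\mathcal D$ contains some $a_j$.*

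**Proof.** Suppose that $c\in\mathcal D$ contains no $a_j$. Let $a_{k+1},\dots,a_K$ span the other lines of $\mathcal D$. For each $j\le K$, choose $g_j$ with $g_j^\top a_j=0$ and $g_j^\top a_c=1$. For $j\le k$, put
$$g_{nj}=g_j-(g_j^\top a_{nj})a_{nj}.$$
Then $g_{nj}^\top a_{nj}=0$ and $g_{nj}\to g_j$.

The characteristic functions converge locally uniformly. On a fixed small ball around zero, their logarithms $\psi_n$ are therefore defined for large $n$ and converge uniformly to the logarithm $\psi$ of the limit. On this ball, $\psi_n(t)$ is a sum of functions of the single variables $t^\top a_{nj}$.

Write $\Delta_gf(t)=f(t+g)-f(t)$. For $t$ and $\delta$ small, uniformly in $n$,
$$\Delta_{\delta g_{n1}}\cdots\Delta_{\delta g_{nk}}\psi_n(t)=0 .$$
Pass to the limit and apply $\Delta_{\delta g_{k+1}}\cdots\Delta_{\delta g_K}$. This removes every summand of $\psi$ except $\psi_c(t^\top a_c)$, where $\psi_c$ is the log characteristic function of $s_c$. Hence $\Delta_\delta^K\psi_c(\tau)=0$ for all small $\tau$ and $\delta$.

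Dividing by $\delta^K$ and letting $\delta\to0$ shows that the $K$th distributional derivative of $\psi_c$ vanishes near zero. So $\psi_c$ is a polynomial there. By (F1), $s_c$ is Gaussian, a contradiction. □

Constant sequences in Lemma A5 show that $\mathcal D$ depends only on $P$.

### Appendix A.3. Proofs of Theorems 2 and 4

**(c) ⇒ (a).** Lemma A4 gives IV-SIN, which is all that is needed if $\ell=\infty$. Let $\ell$ be finite. Pass to a subsequence of models on which:

- the number $k\le d+\ell$ of nonzero columns is constant;
- the normalized columns converge, and $b_n\to\beta$;
- the statement $X\in\mathrm{An}(\mathbf T)$ is always true or always false.

By Lemma A5, the limiting lines include $\mathcal D(P)$. By Lemma A3, they include $e_Y$. If $X\in\mathrm{An}(\mathbf T)$ throughout, then $\mathcal R(P)=\{e_Y\}$ by Lemma A4. Otherwise, the limiting lines also include $e_X+\beta e_Y$. In both cases $|\mathcal D\cup\mathcal R|\le k\le d+\ell$.

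**(a) ⇒ (b).** If IV-SIN holds strongly, fix an ordering and partition that witness this, and put
$$\mathbf T'=\mathbf T\cup\{X\},\qquad L_1=\mathrm{span}(\tilde{\mathbf Z},\tilde X,R_I).$$
Otherwise, fix a witness of (1), and put $\mathbf T'=\mathbf T$ and $L_1=\mathrm{span}(\tilde{\mathbf Z},R_I)$. In both cases let $L_2=\mathrm{span}(R_J)$, so that $\mathrm{span}(\mathbf T')=L_1\oplus L_2$.

Call a source in (4) *left* if it occurs in some element of $L_1$, and *right* otherwise. By Theorem 1, only right sources occur in $E$ and in $L_2$.

*Step 1: add the missing directions.* Represent the lines of $\mathcal R$ by the vectors in its definition. For each $c\in\mathcal R\setminus\mathcal D$, add to $\mathbf M$ a term $a_cs_c$, where $s_c$ is a new independent source, uniform on $[-\delta,\delta]$. Let $P^\delta$ be the resulting law. Since $P$ has a density and translation is continuous in $L^1$, we have $P^\delta\to P$ in total variation as $\delta\to0$.

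The vectors of $\mathcal R$ vanish on the coordinates $\mathbf T'$. Hence $\mathbf T'$ is unchanged, the new sources are right sources, and relevance is preserved. We keep $E$ as the same linear form in $\mathbf M$. It remains to realize $P^\delta$ by a model with valid $\mathbf Z$ and $|\mathcal D\cup\mathcal R|-d$ hidden nodes.

*Step 2: assign the sources.* In the original model, the columns of the $\varepsilon_t$ with $t\in\mathbf T'$, restricted to the rows $\mathbf T'$, form a unit triangular matrix $A_0$. These columns span distinct lines, none of which is in $\mathcal R$. Use them as the representatives of their lines, and call the corresponding sources $s_t$.

Let $s_Y$ be the source with vector $e_Y$. If $X\notin\mathbf T'$, let $s_X$ be the source with vector $e_X+\beta e_Y$. These $d$ sources will be the noise terms of $\mathbf M$. Each of the other $|\mathcal D\cup\mathcal R|-d$ sources becomes a hidden root.

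*Step 3: equations for $\mathbf T'$.* The entries of $A_0^{-1}\mathbf T'$ form a basis $(\theta_t)$ of $\mathrm{span}(\mathbf T')$, with
$$\theta_t=t-(\text{a combination of earlier nodes of }\mathbf T')=s_t+(\text{a combination of hidden roots}).\tag{5}$$
In particular, an element of $\mathrm{span}(\mathbf T')$ is zero if no $s_u$ with $u\in\mathbf T'$ occurs in it.

Write $\theta_t=\lambda_1+\lambda_2$ with $\lambda_i\in L_i$. The two summands share no source, and $s_t$ is the only $s_u$ with $u\in\mathbf T'$ that occurs in their sum. One of them therefore contains no such source and is zero. Thus $\theta_t\in L_1$ or $\theta_t\in L_2$.

Take (5) as the structural equation of $t$. If $\theta_t\in L_1$, the hidden parents of $t$ are left sources. If $\theta_t\in L_2\subseteq\mathrm{span}(\mathbf W)$, then $t$ and all its measured parents lie in $\mathbf W$, and its hidden parents are right sources.

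*Step 4: equations for $X$ and $Y$.* Suppose that $X\notin\mathbf T'$. In the expansion of $X$, the source $s_X$ has coefficient one and $s_Y$ has coefficient zero. Eliminating the $s_t$ by (5) gives an equation for $X$ with noise $s_X$ and parents among $\mathbf T'$ and the hidden roots. In this case the coefficient of $s_X$ in $E$ is $\beta-\beta=0$.

In either case, $s_Y$ has coefficient one in $E$. If $s_t$ with $t\in\mathbf T'$ occurs in $E$, it is a right source, so $\theta_t\in L_2$. Eliminating these sources by (5) gives
$$Y=\beta X+(\text{a combination of }\mathbf W\text{ and right hidden roots})+s_Y .$$

*Step 5: validity.* These equations define an acyclic model for $P^\delta$, in which we include the edge $X\to Y$. The node $Y$ has no children, so condition 1 holds.

Let $\mathbf B$ consist of $\mathbf T'\setminus\mathbf W$ and the left hidden roots. In $G^-$, every node of $\mathrm{An}(\mathbf T\cup\{Y\})$ is $Y$, a member of $\mathbf T'$, or a hidden root. After $\mathbf W$ is removed, the family of each such node is contained in $\mathbf B$ or disjoint from it. Since $\mathbf Z\subseteq\mathbf B$ and $Y\notin\mathbf B$, the moral graph criterion gives condition 2. Relevance and (F2) give condition 3. Hence $P^\delta\in\mathcal H_\ell$.

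**(b) ⇒ (d).** For every test $\phi$ based on $n$ observations,
$$|\mathbb E_P\phi-\mathbb E_Q\phi|\le n\,\mathrm{TV}(P,Q).$$
Let $Q\to P$ within $\mathcal H_\ell$.

**(d) ⇒ (c), and Theorem 4.** The laws in $\mathcal H_\ell$ have densities, so $\mathcal H_\ell$ is separable in total variation. Thus $\rho(F_n)$ equals a countable infimum and is measurable. Under $Q\in\mathcal H_\ell$ we have $\rho(F_n)\le\|F_n-F_Q\|_\infty$, so (F4) gives the level.

Suppose that (c) fails; we have shown that this happens whenever (a) fails. Uniform convergence of distribution functions implies weak convergence, so $\rho(F_P)>0$. If $c_n<\rho(F_P)/2$, failure to reject implies $\|F_n-F_P\|_\infty>\rho(F_P)/2$. Now (F4) gives the error bound, and (d) fails.

**Exact membership.** If IV-SIN holds and $\mathcal R\subseteq\mathcal D$, Step 1 adds nothing, so $P\in\mathcal H_{\ell_0}$. Conversely, let $P\in\mathcal H_\infty$. The independence in Lemma A3 and relevance force $b=\beta$. That lemma then gives IV-SIN and $\mathcal R\subseteq\mathcal D$. □

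### Appendix A.4. Proof of Theorem 3

**Lemma A6.** *Fix the noise variances and any nonempty set $\mathbf Z$ disjoint from $\mathbf W$. For almost all coefficients, each $\varepsilon_v$ with $v\in\mathbf S$ occurs in $\tilde Z$ for some $Z\in\mathbf Z$.*

**Proof.** Add a root $v'\to v$. Since $v\in\mathrm{An}(\mathbf T)$ and $\mathrm{Fa}(v)$ meets $\mathbf N$, the node $v'$ is d-connected to some $Z\in\mathbf Z$ given $\mathbf W$. By (F2), $\mathrm{Cov}(\tilde Z,v')\ne0$ for some parameters. Absorbing $v'$ into $\varepsilon_v$ gives parameters on $G$ for which $\varepsilon_v$ occurs in $\tilde Z$.

Rescaling the nodes produces the prescribed noise variances and preserves this property. The coefficient of $\varepsilon_v$ in $\tilde Z$ is therefore a nonzero rational function of the edge coefficients. □

The same rescaling and (F2) show that relevance holds almost everywhere. Discard the null set on which any of the following fails: relevance; Lemma A6 for $\mathbf Z$ and for $\mathbf Z\cup\{X\}$; and (F3) for $G$ and for $G$ with $\mathbf W$ deleted. By Lemma A1 there is a free path from $\mathbf N$ to $X$, so no bottleneck lies in $\mathbf W$.

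*Case 1.* Suppose that $E\perp\!\!\!\perp\tilde Z$ for every $Z\in\mathbf Z$. Theorem 1 and Lemma A6 give $E\in\Lambda_2$. By Lemma A2, the matrix $(h_{vu})_{v\in\{X,Y\},\,u\in\mathbf N}$ has rank at most one. By (F3), there is a bottleneck. This proves case 1.

*Consequences of a bottleneck.* Let $C$ be a bottleneck. Then $h_{vu}=h_{vC}h_{Cu}$ for $v\in\{X,Y\}$ and $u\in\mathbf N$. Since $\tilde Z_1\in\Lambda_1$ and $\mathrm{Cov}(\tilde Z_1,\eta_X)\ne0$, some $h_{Xu}$ with $u\in\mathbf N$ is nonzero. So $h_{XC}\ne0$, and (3) holds with $b=h_{YC}/h_{XC}$. Lemma A2 and relevance give $b=\beta$ and IV-SIN.

If $Y\in\mathrm{An}(\mathbf T)$, then $X\in\mathrm{An}(\mathbf T)$, so $X\in\mathbf N$ by Lemma A1, and then $Y\in\mathbf N$. The two paths of length zero at $X$ and $Y$ would exclude a bottleneck. Hence $Y\notin\mathrm{An}(\mathbf T)$ and $e_Y\in\mathcal D$.

It follows that $\ell^*\in\{\ell_0,\ell_0+1\}$, and that $\ell^*=\ell_0$ if and only if
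$$\text{IV-SIN holds strongly}\quad\text{or}\quad e_X+\beta e_Y\in\mathcal D.\tag{6}$$
It remains to show that (6) is equivalent to the hypothesis of case 2.

*Case 2 implies (6).* If a bottleneck $C$ lies outside $\mathrm{An}(\mathbf T)$, the column of $\varepsilon_C$ is $h_{XC}(e_X+\beta e_Y)$. If $X$ is a bottleneck in $\mathrm{An}(\mathbf T)$, then $X\in\mathbf N$, and Lemma A2 gives the strong condition.

*(6) implies case 2.* Suppose that the strong condition holds. Apply the argument of case 1 to $\mathbf Z\cup\{X\}$. It gives one node that lies on all free paths from $\mathbf N\cup\{X\}$ to $\{X,Y\}$. That node must be $X$.

Suppose instead that the column of some $\varepsilon_v$ spans the line of $e_X+\beta e_Y$. Its entries on $\mathbf T$ vanish, so $v\notin\mathrm{An}(\mathbf T)$ by (F3). All directed paths from $v$ are then free, so $h_{Yv}=\beta h_{Xv}$ and $h_{Xv}\ne0$. Together with (3), this shows that the free-path matrix from $\mathbf N\cup\{v\}$ to $\{X,Y\}$ has rank one. By (F3), one node lies on all these paths. It is a bottleneck, and it is $v$ or a descendant of $v$. Hence it lies outside $\mathrm{An}(\mathbf T)$. □

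### Appendix A.5. Proofs of Propositions 1 and 2

Appendix A.4 shows that $Y\in\mathrm{An}(\mathbf T)$ excludes a bottleneck. Proposition 1 follows from Theorems 2 and 3.

For Proposition 2, let $B$ be the coefficient matrix among the nodes of $\mathbf M$. The columns of $(\mathrm{Id}-B)A$ are the $d$ coordinate vectors and the coefficient vectors of the hidden roots. Each of the latter has at least two free entries, so almost everywhere no two columns are parallel. Thus $\ell_0=k$, and the claim for $\ell>k$ follows from Theorems 2 and 3.

If $\mathbf Z$ is valid, then $P\in\mathcal H_k$. Conversely, suppose that $\mathcal H_k$ is not refutable. Then case 2 of Theorem 3 holds, and $Y\notin\mathrm{An}(\mathbf T)$, which gives condition 1.

A bottleneck outside $\mathrm{An}(\mathbf T)$ lies on a path from $\mathbf N$ to $X$ and is not its first node. It has a parent, so it is measured, and it can only be $X$. Thus $X$ is a bottleneck in either alternative of case 2.

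Consider a free directed path from $\mathbf N$ to $Y$. The node after $X$ is measured. It cannot lie in $\mathbf Z$, since the rest of the path would then run from $\mathbf N$ to $Y$ and miss $X$. So the path ends with $X\to Y$. Lemma A1 applied to $G^-$ gives condition 2. □

### Appendix A.6. Proof of Theorem 5

Suppose that IV-SIN fails. By Lemma A4 applied to the marginals on $\mathbf M$, the law $P^+$ is not a weak limit of $\mathcal H^+_\infty$. The test of Section 6, applied to $\mathbf M^+$, is then consistent.

Suppose that (1) holds. No non-Gaussian noise term occurs on both sides. The sides are uncorrelated, so their coefficient vectors on the standardized Gaussian terms span orthogonal subspaces. After an orthogonal change of those terms, we have independent sources, none of which occurs on both sides.

Make every source a hidden root, and use the following equations:

- $W_j$ is its regression on $W_1,\dots,W_{j-1}$ plus $R_j$.
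- Each $Z$ is its regression on $\mathbf W$ plus $\tilde Z$.
- $Y$ is $\beta X$ plus a combination of $\mathbf W$ plus $E$.
- $X$ and the further measured nodes are combinations of the roots.

Here $R_j$, $\tilde Z$ and $E$ are expanded in the roots. Give each measured node a new independent noise term, uniform on $[-\delta,\delta]$. The resulting law tends to $P^+$ in total variation, as in Step 1 of Appendix A.3.

Step 5 of that proof applies with $\mathbf T'=\mathbf T$ and gives conditions 1 and 2. Relevance persists for small $\delta$, which gives condition 3. Finally, replace each Gaussian root by a centered non-Gaussian one that has a density and finite variance and is arbitrarily close in total variation. Hence $P^+$ is a total variation limit of $\mathcal H^+_\infty$, and no test has power above its level. □

### Appendix A.7. Proof of Proposition 3

Assume relevance and the conclusion of Lemma A6. We claim that IV-SIN holds if and only if $E$ is uncorrelated with $(\mathbf T,\varepsilon_\Gamma)$.

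Necessity follows from Theorem 1 and Lemma A6. For sufficiency, use the ordering and partition of Lemma A2. The two sides of (1) are uncorrelated and share no non-Gaussian noise term. Their Gaussian parts are thus uncorrelated, so the two sides are independent. This proves the claim.

Hence IV-SIN is equivalent to
$$\operatorname{rank}\mathrm{Cov}\big((X,Y,\mathbf W),(\mathbf T,\varepsilon_\Gamma)\big)\le|\mathbf W|+1 .$$
The minors are polynomials in the coefficients. This bound therefore either fails almost everywhere or holds for all coefficients, and then, by rescaling, for all variances.

Absorbing each $v'$ into $\varepsilon_v$ turns parameters on $G'$ into parameters on $G$. The covariance column of $v'$ is a multiple of that of the merged noise term. Every choice of parameters on $G$ arises in this way with nonzero multiples. So the bound holds for all parameters on $G$ exactly when it holds for all parameters on $G'$ with $\Gamma'$ in place of $\varepsilon_\Gamma$. The result follows from (F2). □
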